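# FULL CONVERGENCE AND POLYNOMIAL COMPLEXITY FOR EQUATIONS AND COMPLEMENTARITY PROBLEMS THAT ARE MONOTONE AFTER AN UNKNOWN LINEAR TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a system of equations by a nonsingular matrix does not change Newton's method, but it generally destroys monotonicity, on which the strongest globalizations of that method rest. We show that the matrix which restores monotonicity need not be known. We give a randomized method for every solvable continuous system that becomes monotone after multiplication by some nonsingular matrix. It also covers mixed complementarity problems, for transformations that preserve their structure, and it needs only an angle condition at one solution. With probability one, the whole sequence of iterates converges to a solution, with no regularity assumption and no bound on the solution set. If the map is Lipschitz continuous on a sufficiently large ball, then with high probability the residual falls below $\varepsilon$ after polynomially many evaluations and real arithmetic operations. The bound is polynomial in the dimension $n$ and in the *logarithms* of $1/\varepsilon$, of the condition number of the unknown matrix, and of the other problem constants. For Lipschitz equations under the angle condition, the deterministic evaluation complexity is of order exactly $n^2\log(1/\varepsilon)$ as $\varepsilon\to0$. For nonlinear transformations, no deterministic method has a polylogarithmic bound. With Newton steps added, convergence is superlinear if the limit is a strongly regular solution of a smooth problem.

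**Key words.** nonlinear equations, complementarity problem, hidden monotonicity, Minty condition, global convergence, cutting plane method, complexity

**AMS subject classifications.** 90C33, 65H10, 90C60

## 1. Introduction

Let $X\subset\mathbb R^n$ be a closed convex set containing the origin and at least one other point, and let $F:X\to\mathbb R^n$ be continuous. We seek $x\in X$ such that

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in X.\tag{1.1}$$

Our main case is the mixed complementarity problem, in which

$$X=\mathbb R^p\times\mathbb R^{n-p}_+ .\tag{1.2}$$

It is the system $F(x)=0$ when $p=n$, and the nonlinear complementarity problem when $p=0$.

For monotone complementarity problems, Solodov and Svaiter [22] globalized the Josephy–Newton method [12] without a merit function. A linesearch produces a hyperplane between the iterate and the solution set, and the iterate is projected onto it. The whole sequence converges whenever a solution exists, a property they called *truly global convergence*. Local rates for such regularized Newton steps are now known under much weaker regularity assumptions; see [14].

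This globalization gives up a basic property of Newton's method, its invariance under linear transformations of the equations [8]. Call a matrix $M$ *admissible* for (1.2) if it is nonsingular and each of its last $n-p$ rows is a positive multiple of the corresponding row of the identity. Passing from $F$ to $M^\top F$ recombines the equations, adds them to the inequalities, and rescales the inequalities. It changes neither the solutions nor the Josephy–Newton iterates. For equations, every nonsingular matrix is admissible. For $p=0$, only positive diagonal matrices are.

Monotonicity does not survive these transformations, and neither do the separating hyperplanes. The smallest invariant class containing the monotone problems is described by

$$\langle F(x)-F(y),M(x-y)\rangle\ge0\quad\text{for all }x,y\in X\text{ and some admissible }M.\tag{1.3}$$

We call this *hidden monotonicity*. If $x^*$ solves the problem, then $\langle F(x^*),M(x-x^*)\rangle\ge0$ on $X$ by complementarity. Hence (1.3) implies the *angle condition*

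$$\langle F(x),M(x-x^*)\rangle\ge0\quad\text{for all }x\in X,\tag{1.4}$$

which is all that we shall use. Here are some examples.

- The system $F(x)=B_1G(B_2x)=0$ satisfies (1.3) if $G$ is monotone and $B_1,B_2$ are unknown nonsingular matrices.
- The system $\nabla f(x)=0$ satisfies (1.3) if $f$ is convex along an unknown subspace and concave along an unknown complement. Here $M$ is $I$ on the first subspace and $-I$ on the second.
- A vector field satisfies (1.4) if some nondegenerate quadratic function, of any signature, is monotone along its trajectories.
- Games on orthants that are monotone after weighting the players, as in Rosen [19], satisfy (1.3).

The usual globalizations give no guarantee on this class. The Jacobian may be singular or may not exist. The map $F+\mu I$ need not be injective, and $\|F\|^2$ may have stationary points that are not solutions.

For $M=I$, condition (1.4) is the Minty condition, and much is known. Ye and He [23] obtained convergence of the whole sequence by projecting onto all the half-spaces generated so far. The ellipsoid method was applied to monotone problems by Lüthi [15]. Anagnostides, Farina, Sandholm, and Zhang [1] proved that Lipschitz problems on compact convex sets can be solved in polynomial time under the Minty condition, and also treated a weighted form of it arising in games. Theirs is the closest earlier result; see [20] for set-valued inclusions.

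A related line of work, going back to [17], runs the ellipsoid method over the affine self-maps of a compact set [6, 24]. Its output is a probability distribution satisfying a relaxation of (1.1). Semi-separation oracles in the sense of [6] have also been used to compute fixed points of $\ell_q$-contractions for even $q$ [7]. To our knowledge, no polynomial bound was available for equations satisfying (1.3) or (1.4) with an arbitrary unknown nonsingular $M$.

In this paper we prove the following under (1.4), in exact real arithmetic. The method knows neither $M$ nor any constant of the problem.

1. For continuous $F$, the whole sequence converges to a solution with probability one (Theorem 3.4).
2. If $F$ is Lipschitz continuous on an explicit large ball, then with high probability the cost is polynomial in $n$ and in the logarithms of all other quantities (Theorem 4.1).
3. For Lipschitz equations, a deterministic variant uses $O(n^2\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, and this is optimal among deterministic methods (Theorems 4.2 and 4.3). If $M$ is known, $O(n\log(1/\varepsilon))$ evaluations suffice.
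4. Newton steps can be added so that convergence is Q-superlinear whenever the limit is strongly regular and $F$ is continuously differentiable near it (Theorem 5.2).

Results 1, 2, and 4 also hold on compact convex sets with interior, under an affine extension of the Minty condition. Proposition 4.4 shows that, for deterministic methods, linearity of the transformation is essential.

We use several existing ideas. The linesearch is of the type in [21, 22]. The use of strict cuts to overcome an empty interior is from [1], and the treatment of compact sets is from [6]. Projecting a fixed point onto shrinking outer approximations goes back to Haugazeau [10]. The new difficulty is that the nonsingular matrices do not form a convex set, so cutting planes alone cannot keep the search away from singular ones. Lemma 3.3 resolves this.

## 2. The algorithm

Let $P$ be the orthogonal projection onto $X$, and let $r(x):=x-P(x-F(x))$ be the natural residual. A point $x\in X$ solves (1.1) if and only if $r(x)=0$. By the basic properties of $P$,

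$$\|r(x)\|\le\|F(x)\|,\qquad\langle F(x),r(x)\rangle\ge\|r(x)\|^2\qquad(x\in X).\tag{2.1}$$

Condition (1.4) is bilinear in $(M,x^*)$, but it is linear in $(M,w)$, where $w=Mx^*$. We therefore search among affine maps $A(x)=Mx-w$, which we call *models*. They form a Euclidean space with $\|A\|^2=\|M\|_F^2+\|w\|^2$. We write $\det A:=\det M$, and $\sigma(A)$ for the smallest singular value of $M$. A *nonsingular* model, one with $\sigma(A)>0$, has the unique zero $M^{-1}w$. Note that

$$\|A(y)\|\le\|A\|(1+\|y\|),\qquad|\sigma(A)-\sigma(A')|\le\|A-A'\|.\tag{2.2}$$

The constraints enter through a convex cone $\mathcal C\ni0$ of models. Let $\mathcal V$ be its linear span and $d:=\dim\mathcal V\le n^2+n$. We require three properties.

**(C1)** For each $z\in X$, the model $x\mapsto x-z$ belongs to $\mathcal C$. In particular, $d\ge2$.

**(C2)** For a known $\theta\in(0,1]$, the cone $\mathcal C$ contains at least the fraction $\theta^d$ of the volume of the unit ball of $\mathcal V$.

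**(C3)** Given a nonsingular $A\in\mathcal V$ whose zero lies outside $X$, we can compute a unit vector $g\in\mathcal V$ with $\langle g,A\rangle<0$ and $\langle g,A'\rangle\ge0$ for all $A'\in\mathcal C$.

Our standing assumption on $F$ is the following.

**(H)** There is a nonsingular $A^*\in\mathcal C$ such that $\langle F(x),A^*(x)\rangle\ge0$ for all $x\in X$.

*Example* 1 (mixed complementarity). For $X$ as in (1.2), let $\mathcal C$ consist of the models whose first $p$ components are arbitrary and whose other components are $A_i(x)=\lambda_ix_i-w_i$ with $\lambda_i,w_i\ge0$. Then (C1) holds, and (C2) holds with $\theta=1/2$. If the zero of $A\in\mathcal V$ is outside $X$, then $w_i/\lambda_i<0$ for some $i>p$. One of these two coordinates is therefore negative, which gives (C3). Condition (1.4), with $M$ admissible and $x^*\in X$, is exactly (H) with $A^*(x)=M(x-x^*)$.

*Example* 2 (compact sets). Suppose $X$ lies between the balls of radii $\varrho_1$ and $\varrho_2$ about the origin, where $0<\varrho_1\le\varrho_2$. Let $N_X$ denote the normal cone, and put

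$$\mathcal C=\{A:\langle\nu,A(y)\rangle\ge0\text{ for all }y\in X,\ \nu\in N_X(y)\}.$$

Property (C1) is clear. A unit normal $\nu$ at $y$ satisfies $\langle\nu,y\rangle\ge\varrho_1$. By (2.2), $\mathcal C$ thus contains the ball of radius $\varrho_1/(1+\varrho_2)$ about the identity, and (C2) holds with $\theta=\varrho_1/((1+\varrho_2)(1+\sqrt n))$.

For (C3) we argue as in [6]. If the zero $x$ of $A$ is outside $X$, put $\nu=M^{-\top}(x-P(x))$ and let $y$ maximize $\langle\nu,\cdot\rangle$ over $X$. Then $\nu\in N_X(y)$ and $\langle\nu,A(y)\rangle=\langle x-P(x),y-x\rangle<0$. So we may take $g$ to be the normalized functional $A'\mapsto\langle\nu,A'(y)\rangle$.

Here (H) holds if $\langle F(x),x-\phi(x)\rangle\ge0$ on $X$ for some affine $\phi:X\to X$ with $I-\phi$ nonsingular. The Minty condition is the case of constant $\phi$.

The method has three levels. The lowest solves a model, and then either accepts it or finds a linear inequality that separates it from $A^*$.

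**ALGORITHM 2.1** (test of a model). The input is a nonsingular $A=(M,w)\in\mathcal V$ and $\varepsilon\in(0,1]$.

*Model Step.* Set $x:=M^{-1}w$. If $x\notin X$, return the vector $g$ of (C3) as a *domain cut*. Otherwise, set $r:=r(x)$ and $z:=x-r\in X$. If $\|r\|\le\varepsilon$, *accept* $A$ and stop.

*Linesearch Step.* For $m=0,1,\dots$, set

$$\mu:=\frac{2^{-m}\sigma(A)\min\{1,\|r\|\}}{8(1+\|F(x)\|)},\qquad y:=x-\mu(M+\mu I)^{-1}r.\tag{2.3}$$

The point $y$ is the zero of the model $A_\mu(u):=A(u)+\mu(u-z)$. If $y\notin X$, apply (C3) to $A_\mu$ and return the result as a *domain cut*. If $y\in X$ and

$$\langle F(y),y-z\rangle\ge\tfrac12\|r\|^2,\tag{2.4}$$

return, as an *$F$-cut*, the unit vector $g\in\mathcal V$ obtained by normalizing the functional $A'\mapsto\langle F(y),A'(y)\rangle$.

All cuts of both kinds are stored in a list $\mathcal L$, which is never emptied. They define a shrinking closed convex cone

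$$K:=\{A\in\mathcal V:\langle g,A\rangle\ge0\text{ for all }g\in\mathcal L\}.$$

By (H) and (C3), $A^*\in K$ at all times.

The second level is an ellipsoid method in $\mathcal V$. The *core* of an ellipsoid $E$ with center $c$ is $E^\circ:=c+(E-c)/(2d)$. Let $H$ be a half-space whose boundary meets $E^\circ$. The shallow-cut formula [3], with depth $-1/(2d)$, gives in $O(d^2)$ operations an ellipsoid $E'\supset E\cap H$ with

$$\frac{\operatorname{vol}E'}{\operatorname{vol}E}=\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\frac{d+1/2}{d+1}\le\exp\Big(-\frac1{8(d+1)}\Big).\tag{2.5}$$

We may therefore cut at any point of the core, and we use this freedom to avoid singular models.

**ALGORITHM 2.2** (localization). The input is $\bar A\in\mathcal V$, numbers $\rho,\varepsilon\in(0,1]$, an integer $s\ge1$, and a mode, either *search* or *projection*. Let $E$ be the ball in $\mathcal V$ with center $\bar A$ and radius $\rho$, and set $\eta:=\varepsilon$. Perform the following pass for $t=1,2,\dots$.

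*Sampling Step.* Draw $s+t$ independent uniform samples from $E^\circ$. Let $A$ be one with the largest $|\det A|$.

*Cutting Step.* Use the first case that applies.

(a) If $\|A-\bar A\|>\rho$, set $g:=\bar A-A$.

(b) If $\langle g,A\rangle<-\varepsilon$ for some $g\in\mathcal L$, take this $g$.

(c) Otherwise, test $A$ by Algorithm 2.1.

- If a cut $g$ is returned, add it to $\mathcal L$. For an $F$-cut, also set $\eta:=\min\{\eta,-\langle g,A\rangle\}$.
- If $A$ is accepted in search mode, stop.
- If $A$ is accepted in projection mode, set $\rho:=\|A-\bar A\|$ and $g:=\bar A-A$, and stop if $g=0$.

*Update Step.* Replace $E$ by the ellipsoid of (2.5) for $H=\{A':\langle g,A'-A\rangle\ge0\}$. Stop if

$$t>8d(d+1)\ln\frac1{\theta\eta}.\tag{2.6}$$

The output is the last accepted model, if there is one.

By (C1), $\det$ is a nonzero polynomial on $\mathcal V$. With probability one, all samples are therefore nonsingular, and we assume this from now on. We can now state the method.

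**ALGORITHM 2.3.** Choose an integer $\ell\ge1$. Start with $\mathcal L=\emptyset$ and with no anchor. For $k=1,2,\dots$, set $\varepsilon=\varepsilon_k:=2^{-2^k}$ and $s:=k+\ell$, and proceed as follows.

*Projection Step.* If there is an anchor $\bar A$, run Algorithm 2.2 in projection mode with center $\bar A$ and $\rho=\sigma(\bar A)/2$. If it has an output, call it $A^k$ and skip the next step.

*Restart Step.* Run Algorithm 2.2 in search mode with center $0$ and $\rho=1$. Call its output $A^k$, and make $A^k$ the anchor.

*Iterate.* Let $x^k$ be the zero of $A^k$.

Since $A^k$ was accepted, $x^k\in X$ and $\|r(x^k)\|\le\varepsilon_k$. The Restart Step alone would drive the residual to zero. The Projection Step is what makes the iterates converge.

## 3. Global convergence analysis

We first show that models which are not close to singular are cut off by a definite margin. Let $X_R:=\{x\in X:\|x\|\le R\}$.

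**LEMMA 3.1.** *Algorithm* 2.1 *terminates, and any cut $g$ that it returns satisfies $\langle g,A\rangle<0$.*

*Suppose further that $\|A\|\le2$ and $\sigma(A)\ge\sigma$, where $\sigma\in(0,1]$. Put $R=3/\sigma$, and let $B\ge1$ bound $\|F\|$ on $X_R$. Let $\delta\in(0,1]$ be such that $\|F(u)-F(v)\|\le\varepsilon/5$ whenever $u,v\in X_R$ and $\|u-v\|\le\delta$. Then any $F$-cut satisfies*

$$-\langle g,A\rangle\ge\frac{\delta\sigma\varepsilon^3}{32B^2(1+R)}.\tag{3.1}$$

*If $F$ is Lipschitz continuous on $X_R$ with constant $L\ge1$, then* (3.1) *also holds with $\delta=1/(3L)$, and the test evaluates $F$ at most $2+\log_2(3L)$ times.*

*Proof.* Since $\mu\le\sigma(A)/8$, the matrix $M+\mu I$ is nonsingular, and its inverse has norm at most $2/\sigma(A)$. By (2.1) and (2.3),

$$\|y-x\|\le\tfrac14\,2^{-m}\min\{1,\|r\|\},\qquad\|F(x)\|\,\|y-x\|\le\tfrac14\|r\|^2.\tag{3.2}$$

In particular, $\|y-z\|\le\frac54\|r\|$. If $y\in X$, then

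$$\begin{aligned}\langle F(y),y-z\rangle&=\langle F(x),r\rangle+\langle F(x),y-x\rangle+\langle F(y)-F(x),y-z\rangle\\&\ge\tfrac34\|r\|^2-\tfrac54\|r\|\,\|F(y)-F(x)\|.\end{aligned}$$

Thus (2.4) holds as soon as $\|F(y)-F(x)\|\le\|r\|/5$. By continuity, the linesearch is finite.

A domain cut from the Model Step is negative at $A$ by (C3). A domain cut from the linesearch satisfies $\langle g,A\rangle\le\langle g,A_\mu\rangle<0$, because $A_\mu-A\in\mathcal C$ by (C1). For an $F$-cut, the identity $A(y)=-\mu(y-z)$ and (2.4) give

$$\langle F(y),A(y)\rangle\le-\tfrac12\mu\|r\|^2<0.\tag{3.3}$$

This also shows that the functional being normalized is nonzero on $\mathcal V$.

Under the further assumptions, $\|x\|\le2/\sigma$, so all evaluations take place in $X_R$. By (3.2), the linesearch ends no later than $m=\lfloor\log_2(1/\delta)\rfloor$, so that $2^{-m}\ge\delta$. In the Lipschitz case, it ends no later than the first $m$ with $2^{-m}\le4/(5L)$. Then $2^{-m}\ge1/(3L)$, which also gives the number of evaluations.

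In either case, $\mu\ge\delta\sigma\varepsilon/(16B)$. By (2.2), the functional $A'\mapsto\langle F(y),A'(y)\rangle$ has norm at most $B(1+R)$. Now (3.1) follows from (3.3). □

The cone $K$ may have empty interior. The next lemma applies the volume argument to a slight enlargement of it.

**LEMMA 3.2.** *Initially and after each Update Step of Algorithm* 2.2, *the ellipsoid $E$ contains the set*

$$Z:=\{A'+D:\ A'\in K,\ \|A'-\bar A\|\le\rho-\varepsilon,\ D\in\mathcal C,\ \|D\|\le\eta\},$$

*formed with the current $K$, $\rho$, and $\eta$. If the algorithm stops by* (2.6) *or because $g=0$, then at that moment*

$$\rho<\operatorname{dist}(\bar A,K)+\varepsilon.\tag{3.4}$$

*Proof.* Since $\eta\le\varepsilon$, every point of $Z$ is within distance $\rho$ of $\bar A$. This gives the initial inclusion. The set $Z$ only shrinks, so it suffices to check that each $U=A'+D$ in the updated $Z$ satisfies $\langle g,U\rangle\ge\langle g,A\rangle$. There are three cases.

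- If $g=\bar A-A$, then $\|U-\bar A\|\le\rho\le\|g\|$. Hence $\langle g,U-A\rangle=\langle g,U-\bar A\rangle+\|g\|^2\ge0$.
- In case (b), and for a new $F$-cut, $\langle g,U\rangle\ge-\eta\ge\langle g,A\rangle$.
- For a new domain cut, $\langle g,U\rangle\ge0>\langle g,A\rangle$.

Let $\omega$ be the volume of the unit ball of $\mathcal V$. If $Z\ne\emptyset$, then $\operatorname{vol}E\ge(\theta\eta)^d\omega$ by (C2). On the other hand, (2.5) and (2.6) give $\operatorname{vol}E<(\theta\eta)^d\omega$. So $Z$ is empty when (2.6) holds, which is (3.4). If $g=0$, then $\rho=0$ and (3.4) is trivial. □

We turn to nonsingularity. We use the Remez inequality of Brudnyi and Ganzburg [4]. It states that if $Q\subset\mathbb R^d$ is a convex body, $S\subset Q$ has positive measure, and $\pi$ is a real polynomial of degree at most $n$, then

$$\sup_Q|\pi|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}S}\Big)^n\sup_S|\pi|.\tag{3.5}$$

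**LEMMA 3.3.** *Let $E\subset\mathcal V$ be an ellipsoid containing $A^*$, and let $A$ be uniformly distributed in $E^\circ$. Then, with probability at least $1/2$,*

$$|\det A|\ge(8d)^{-2n}|\det A^*|.$$

*Proof.* Let $c$ be the center of $E$, and put $\Delta:=\max_{E^\circ}|\det|>0$. The point $c+\tau(A^*-c)$ lies in $E^\circ$ for $|\tau|\le1/(2d)$. Applying (3.5) in dimension one, on the interval $|\tau|\le1$, we obtain $|\det A^*|\le(8d)^n\Delta$.

Let $S:=\{A\in E^\circ:|\det A|<(8d)^{-n}\Delta\}$. If $S$ had more than half the volume of $E^\circ$, then (3.5) would give $\Delta<\Delta$. □

From now on we scale $A^*$ so that $\|A^*\|=1/2$, and we define

$$\chi:=\frac{\|A^*\|}{\sigma(A^*)},\qquad\sigma_0:=(128d^2\chi)^{-n}.\tag{3.6}$$

If $A^*(x)=M(x-x^*)$ and $\kappa=\|M\|\,\|M^{-1}\|$, then $1\le\chi\le\kappa\sqrt{n+\|x^*\|^2}$.

**THEOREM 3.4.** *Let $F$ be continuous, and let* (C1)–(C3) *and* (H) *hold. With probability one, Algorithm* 2.3 *is well defined and the whole sequence $\{x^k\}$ converges to a solution of* (1.1). *In particular, this holds for every solvable mixed complementarity problem with continuous $F$ satisfying* (1.3).

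*Proof.* In search mode, $\|A^*\|\le1-\varepsilon_k$. By Lemma 3.2, $A^*$ therefore always lies in $E$, and the run cannot stop by (2.6).

Call a pass in search mode *bad* if the selected model has $|\det A|<\sigma_0$. We have $|\det A^*|\ge(2\chi)^{-n}$. By Lemma 3.3, the probability that pass $t$ of the Restart Step of iteration $k$ is executed and is bad is at most $2^{-k-t-\ell}$. The sum over $k,t\ge1$ is $2^{-\ell}$. Consequently,

$$\Pr(\text{no pass is bad})\ge1-2^{-\ell},\tag{3.7}$$

and by the Borel–Cantelli lemma only finitely many passes are bad, almost surely. We fix such an outcome.

A model tested in search mode has $\|A\|\le1$, and hence $\sigma(A)\ge|\det A|$. So there is $\underline\sigma\in(0,1]$ such that $\sigma(A)\ge\underline\sigma$ for all these models, including all anchors. If no pass is bad, we can take $\underline\sigma=\sigma_0$. A model tested in projection mode is within $\sigma(\bar A)/2\le1/2$ of its anchor. By (2.2), every tested model thus satisfies

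$$\|A\|\le3/2,\qquad\sigma(A)\ge\underline\sigma/2.\tag{3.8}$$

Since $F$ is uniformly continuous on compact sets, Lemma 3.1 shows that $\eta$ is bounded away from zero within each run of Algorithm 2.2. By (2.6), each run is finite. A run in search mode must end with an accepted model. Hence the algorithm is well defined.

Let $K_\infty$ be the closed convex cone defined by all the cuts ever generated. It contains $A^*$. Because case (b) did not apply to $A^k$, we have $\langle g,A^k\rangle\ge-\varepsilon_k$ for each cut $g$ generated before iteration $k$. Every accumulation point of the bounded sequence $\{A^k\}$ therefore lies in $K_\infty$, that is,

$$\operatorname{dist}(A^k,K_\infty)\to0.\tag{3.9}$$

We next show that there are finitely many restarts. Suppose that the anchor $A^j$ is replaced at iteration $k>j$. Then the Projection Step accepted no model, so it ended with $\rho=\sigma(A^j)/2$. By (3.4) and the inclusion $K_\infty\subset K$,

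$$\operatorname{dist}(A^j,K_\infty)>\underline\sigma/2-\varepsilon_k .$$

By (3.9), this is possible for only finitely many $j$.

Let $\bar A$ be the last anchor. For all later $k$, the final value of $\rho$ in the Projection Step is $\|A^k-\bar A\|$. Hence (3.4) gives

$$\|A^k-\bar A\|<\operatorname{dist}(\bar A,K_\infty)+\varepsilon_k .$$

Together with (3.9), this shows that every accumulation point of $\{A^k\}$ is the projection of $\bar A$ onto $K_\infty$. Thus $\{A^k\}$ converges, and its limit is nonsingular by (3.8). It follows that the zeros $x^k$ converge to some $\bar x\in X$. Finally, $r$ is continuous and $\|r(x^k)\|\le\varepsilon_k$, so $r(\bar x)=0$. □

*Remark.* Suppose that $X=\mathbb R^n$ and that the Jacobian $\nabla F(0)$ exists and is nonsingular. We may then apply the method to $\nabla F(0)^{-1}F$, which also satisfies (1.4). The resulting iterates, like those of Newton's method, do not change when $F$ is multiplied by a nonsingular matrix.

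## 4. Complexity analysis

We count operations on real numbers, including elementary functions and random draws. As is customary, a singular value decomposition counts as $O(n^3)$ operations. A call of $P$ or of the routine in (C3) counts as one operation; in Example 1 both are explicit. We write $\log$ for $\log_2$.

**THEOREM 4.1.** *In addition to the assumptions of Theorem* 3.4, *let $F$ be Lipschitz continuous with constant $L\ge1$ on $X_R$, where $R=6(128d^2\chi)^n$. Put*

$$\Lambda:=n\log(d\chi)+\log\frac{L(1+\|F(0)\|)}\theta,\qquad\Gamma(\varepsilon):=\Lambda\log\log\frac1\varepsilon+\log\frac1\varepsilon .$$

*With probability at least $1-2^{-\ell}$, the following holds for all $\varepsilon\in(0,1/4]$. Algorithm* 2.3 *reaches an iterate with $\|r(x^k)\|\le\varepsilon$ after*

$$O\big(d^2\,\Gamma(\varepsilon)\log(3L)\big)$$

*evaluations of $F$, with an absolute implied constant. The number of operations is polynomial in $n$, $\Lambda$, $\log(1/\varepsilon)$, and $\ell$.*

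*Proof.* By (3.7), we may assume that no pass is bad. Then (3.8) holds with $\underline\sigma=\sigma_0$. We apply Lemma 3.1 with $\sigma=\sigma_0/2$ and $B=1+\|F(0)\|+LR$. Throughout iteration $k$,

$$\eta\ge\frac{\sigma_0\varepsilon_k^3}{192LB^2(1+R)},\qquad\text{and hence}\qquad\ln\frac1{\theta\eta}=O(\Lambda+2^k).$$

Iteration $k$ runs Algorithm 2.2 at most twice. By (2.6), it makes $O(d^2(\Lambda+2^k))$ passes.

We have $\varepsilon_k\le\varepsilon$ for $k=\lceil\log\log(1/\varepsilon)\rceil$. Summing up to this index gives $T=O(d^2\Gamma(\varepsilon))$ passes. Each pass uses at most $2+\log(3L)$ evaluations. Its remaining work consists of $O(T+\ell)$ samples and determinants, a scan of at most $T$ stored cuts, $O(\log(3L))$ matrix factorizations and calls of $P$ or (C3), and one ellipsoid update. □

*Remark.* The radius $R$ is exponentially large, but only $\log L$ enters the bound. The bound is therefore polynomial when $F$ is Lipschitz continuous on all of $X$, and also when its Lipschitz constant on $X_R$ grows polynomially in $R$.

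If only evaluations are counted, randomization can be removed and a factor $d$ can be saved. The *centroid variant* changes Algorithm 2.2 as follows.

- The set $E$ is a convex body, and the update is $E:=E\cap H$.
- The core is $E^\circ:=\{c+\Sigma^{1/2}u:\|u\|\le1/10\}$, where $c$ and $\Sigma$ are the mean and covariance of the uniform distribution on $E$.
- The model $A$ is a maximizer of $|\det|$ over $E^\circ$.
- The test (2.6) becomes $t>4d\ln(1/(\theta\eta))$.

We claim no bound on the arithmetic cost of this variant.

**THEOREM 4.2.** *Under the assumptions of Theorem* 3.4, *the iterates of the deterministic centroid variant converge to a solution. Under those of Theorem* 4.1, *it reaches $\|r(x^k)\|\le\varepsilon$ after $O(d\,\Gamma(\varepsilon)\log(3L))$ evaluations.*

*Proof.* We use two facts about a convex body in $\mathbb R^d$ with mean zero and identity covariance. It lies in the ball of radius $d+1$ [13, Theorem 4.1]. Any half-space containing a point $u$ of the body contains at least the fraction $1/e-\|u\|$ of its volume [2, Theorem 3]. The same theorem of [13] shows that the body contains the unit ball, so $E^\circ\subset E$.

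By the second fact, each update removes at least the fraction $1/e-1/10>1/4$ of $E$. The volume thus decreases by a factor of at most $e^{-1/4}$ per pass, and Lemma 3.2 holds with the new stopping test.

By the first fact, $E-c\subset10(d+1)(E^\circ-c)$. In search mode, the one-dimensional argument of Lemma 3.3 then gives

$$|\det A|\ge(40(d+1))^{-n}|\det A^*|\ge\sigma_0 .$$

So no pass is bad. The proofs of Theorems 3.4 and 4.1 now apply, with $O(d(\Lambda+2^k))$ passes in iteration $k$. □

Let $\mathcal F_n$ be the class of maps $F:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant $1$ and $\|F(0)\|\le1$ that satisfy (1.4) for some $M$ and $x^*$ with $\|M-I\|\le1/2$ and $\|x^*\|\le1$. On this class, Theorem 4.2 gives $O(n^2\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$.

If $M$ were known, we could apply the method to $M^\top F$, with $\mathcal C$ the space of all models $\lambda x-w$. Then $d=n+1$, and $O(n\log(1/\varepsilon))$ evaluations would suffice. We now show, by a resisting oracle in the sense of [16], that the additional factor $n$ is unavoidable.

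**THEOREM 4.3.** *Let $0<c<n(n+1)/(2\ln3)$. For all sufficiently small $\varepsilon$, no deterministic method finds a point with $\|F(x)\|\le\varepsilon$ for every $F\in\mathcal F_n$ using at most $c\ln(1/\varepsilon)$ evaluations of $F$.*

*Proof.* We treat the output as a last query, so there are at most $N:=\lfloor c\ln(1/\varepsilon)\rfloor+1$ queries. Put

$$h:=4n^2\varepsilon,\qquad\delta:=2Nh,\qquad\tau:=(6n+8)\delta,\qquad\varrho:=\frac1{2\sqrt n}.$$

The first three numbers tend to zero with $\varepsilon$, and we assume $\delta\le\varrho/2$. For $x\in\mathbb R^n$, write $\hat x:=(x,1)$.

*The maps.* For $i=1,\dots,n$, take $a_i\in\mathbb R^{n+1}$ within distance $\varrho$ of the $i$th unit vector $e_i$, and a finite set $I_i\subset\mathbb R^n$. With $\operatorname{dist}(x,\emptyset)=\infty$ and $S_0=0$, define

$$u_i(x):=\min\{h,|\langle a_i,\hat x\rangle|,\operatorname{dist}(x,I_i)\},\qquad S_i:=\min\{h,u_1+\dots+u_i\},$$

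$$F_i(x):=\frac{\operatorname{sign}\langle a_i,\hat x\rangle\,\big(S_i(x)-S_{i-1}(x)\big)}{2n^{3/2}}.$$

The numerator is the median of $-b_i(x)$, $\langle a_i,\hat x\rangle$, and $b_i(x)$, where $b_i:=\min\{h-S_{i-1},\operatorname{dist}(\cdot,I_i)\}\ge0$. Each $u_j$ has Lipschitz constant $2$, so the numerator has Lipschitz constant $2n$. Hence $F$ has Lipschitz constant $1$, and $\|F\|\le h$.

The model with components $A^*_i(x)=\langle a_i,\hat x\rangle$ satisfies $\langle F(x),A^*(x)\rangle\ge0$. It has $\|M-I\|\le1/2$ and $\|w\|\le1/2$, so its zero has norm at most $1$. Thus $F\in\mathcal F_n$.

Observe that if $u_i(x)=h$, then $F_j(x)=0$ for all $j>i$, and

$$\|F(x)\|\ge h/(2n^2)=2\varepsilon.\tag{4.1}$$

*The oracle.* For each row $i$, the oracle keeps a convex body $Q_i$ of candidates for $a_i$, a set $I_i$, and a set of *marked* queries. Initially $Q_i$ is the ball of radius $\varrho$ about $e_i$, and the two sets are empty. A query $x$ is processed by rows $1,2,\dots$ in turn. Row $i$ uses the first rule that applies.

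1. If $x$ is the first query to reach row $i$, mark it. Replace $Q_i$ by a ball of radius $\varrho/4$ inside it on which $|\langle a,\hat x\rangle|\ge\varrho\|\hat x\|/2$. One of the centers $e_i\pm\frac34\varrho\,\hat x/\|\hat x\|$ will do.
2. If $x$ is at distance less than $h$ from a query marked by row $i$, mark it.
3. If $\operatorname{dist}(x,I_i)\ge h$ and one of the two sets $\{a\in Q_i:\pm\langle a,\hat x\rangle\ge\delta\}$ has at least a third of the volume of $Q_i$, replace $Q_i$ by that set and mark $x$.
4. Otherwise, add $x$ to $I_i$.

If now $\operatorname{dist}(x,I_i)<h$, the query *passes* row $i$ and goes on to the next row. Otherwise it is *blocked*, and its processing ends.

We check that the answers are consistent. Since $\|a\|\le2$ on $Q_i$, induction shows that if the $j$th query $x$ is marked by row $i$, then $\langle a,\hat x\rangle$ has constant sign on $Q_i$ and

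$$|\langle a,\hat x\rangle|\ge\delta-2(j-1)h\ge h\quad\text{for all }a\in Q_i.$$

Thus $u_i(x)=\min\{h,\operatorname{dist}(x,I_i)\}$. By rule 2, later additions to $I_i$ do not change this value. If instead $x$ is added to $I_i$, then $u_i(x)=0$ from then on.

A query blocked at row $i$ is marked there and has $u_i(x)=h$, so the later rows do not affect $F(x)$. Hence $F(x)$ is determined when $x$ is processed, whichever $a_i$ are eventually chosen from the final sets $Q_i$. The oracle returns this value. By (4.1), it remains to show that every query is blocked.

*Passing a row.* We claim that if $x$ passes row $i$, then for the final $Q_i$,

$$|\langle a,\hat x\rangle|\le\tau\quad\text{for all }a\in Q_i.\tag{4.2}$$

Consider first a point $x$ that is added to $I_i$ while $\operatorname{dist}(x,I_i)\ge h$. Rule 3 failed, so the slab $|\langle a,\hat x\rangle|<\delta$ contains more than a third of the current $Q_i$. Let $W$ be the length of the range of $\langle a,\hat x\rangle$ on $Q_i$. The body $Q_i$ contains the cones joining any section orthogonal to $\hat x$ to its two extreme points in that direction. Hence, for $a$ uniform in $Q_i$, the density of $\langle a,\hat x\rangle$ is at most $(n+1)/W$. This gives $W\le6(n+1)\delta$, and so $|\langle a,\hat x\rangle|\le(6n+7)\delta$ on $Q_i$.

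Every query that passes row $i$ is joined to such a point by at most $N$ steps of length less than $h$. These steps add at most $2Nh=\delta$, which proves (4.2).

*Counting.* Suppose that some query passes all $n$ rows. Let $y^0$ be the first query, let $y^i$ be the first query that passes row $i$, and put $v^i:=\hat y^i/\|\hat y^i\|$. Choose $a_j$ in the final $Q_j$ for $j\le n$, and put $a_{n+1}:=v^n$.

Consider the matrix with entries $\langle a_j,v^{i-1}\rangle$, where $1\le i,j\le n+1$. All its entries are at most $2$ in absolute value. Those with $j<i$ are at most $\tau$, by (4.2). Those on the diagonal are at least $\varrho/2$ in absolute value, by rule 1 and the choice of $a_{n+1}$. For small $\varepsilon$, its determinant is therefore bounded away from zero by a constant depending only on $n$. Since $\|a_j\|\le2$, the same is true of $\det(v^0,\dots,v^n)$.

By (4.2), each $a\in Q_i$ satisfies $|\langle a,v^l\rangle|\le\tau$ for $l=i,\dots,n$. For the other $l$, we have $|\langle a,v^l\rangle|\le2$. Hence $\operatorname{vol}Q_i\le C_1\tau^{n+1-i}$.

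On the other hand, rule 3 blocks the query, so it is used at most $N$ times in all rows together. Therefore

$$C_2\,3^{-N}\le\prod_{i=1}^n\operatorname{vol}Q_i\le C_1^n\,\tau^{n(n+1)/2},$$

where $C_1,C_2>0$ depend only on $n$. Since $\ln(1/\tau)/\ln(1/\varepsilon)\to1$, this contradicts the choice of $c$ for small $\varepsilon$. □

It is natural to ask whether the unknown transformation could be nonlinear. If $F$ is a bi-Lipschitz bijection with zero $x^*$, then $\Psi:=F^{-1}-x^*$ fixes the origin, and $\Psi(F(x))=x-x^*$ is strongly monotone. The next result shows that no deterministic bound can be polylogarithmic in the constants of such a problem. The proof hides a path, in the spirit of [11].

**PROPOSITION 4.4.** *For every deterministic method and every $N\ge1$, there is a bijection $F:\mathbb R^2\to\mathbb R^2$ with the following properties. Both $F$ and $F^{-1}$ have Lipschitz constant $50N^5$, the zero of $F$ has norm at most $3N$, and $\|F\|\ge1/(50N^5)$ at the first $N$ points where the method evaluates $F$.*

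*Proof.* For a Lipschitz function $\varphi:\mathbb R\to\mathbb R$, put

$$S(u,v):=(u,v-\varphi(u)),\qquad T(u,v):=(u-N\max\{0,1-|v|\},v),\qquad F:=S^{-1}\circ T\circ S.$$

The value $F(u,v)$ depends only on the restriction of $\varphi$ to $(-\infty,u]$. It equals $(u,v)$ if $|v-\varphi(u)|\ge1$.

Start with $\varphi=0$. When the $i$th query $(u_i,v_i)$ arrives, choose an interval $(\alpha,\beta)\subset(i-1,i)$ of length $1/(N+1)$ that contains none of $u_1,\dots,u_i$. Choose also $\gamma\in\{0,2,\dots,2N\}$ with $|v_j-\gamma|\ge1$ for all $j\le i$. Both choices are possible by counting. Keep $\varphi$ on $(-\infty,\alpha]$, set it to $\gamma$ on $[\beta,\infty)$, and interpolate linearly in between. Then answer the query.

Earlier answers with $u_j\le\alpha$ are unchanged. Those with $u_j\ge\beta$ equal $(u_j,v_j)$ both before and after the change. So all answers are consistent with the final $\varphi$.

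This $\varphi$ has slope at most $2N(N+1)$. Hence $S^{\pm1}$ and $T^{\pm1}$ have Lipschitz constants $5N^2$ and $2N$, respectively. The zero of $F$ is $(N,\gamma)$ for the final $\gamma$, and it is at distance at least $1$ from all $N$ queries. The bound on $\|F\|$ follows from the Lipschitz continuity of $F^{-1}$. □

*Remark.* When inequalities are present, some restriction on $M$ in (1.3) is also needed. An affine map with a negative definite matrix becomes monotone under $M=-I$, and the corresponding linear complementarity problem is NP-complete [5].

## 5. Local convergence analysis

For $u\in X$, let $J(u)$ be a solution nearest to $u$ of problem (1.1) with $F$ replaced by $F(u)+\nabla F(u)(\cdot-u)$. If the derivative or the solution does not exist, $J(u)$ is undefined. We use the following standard facts.

**LEMMA 5.1** ([12, 18]; see also [9, Chapter 6]). *Let $\bar x$ be a solution near which $F$ is continuously differentiable, and let $\bar x$ be strongly regular in the sense of Robinson. Then there is $c>0$ such that, for $u\in X$ near $\bar x$, the point $J(u)$ is defined,*

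$$\|J(u)-\bar x\|=o(\|u-\bar x\|),\qquad\text{and}\qquad\|u-\bar x\|\le c\|r(u)\|.$$

We append the following step to iteration $k$ of Algorithm 2.3.

*Newton Step.* Set $u^0:=x^k$. For $i=0,1,\dots$, take $u^{i+1}:=J(u^i)$ as a further iterate, provided that it is defined and

$$\|u^{i+1}-u^i\|\le2^{-i}\sqrt{\varepsilon_k},\qquad\|r(u^{i+1})\|\le2^{-i-1}\varepsilon_k.\tag{5.1}$$

At the first failure, go to iteration $k+1$.

This step changes neither the cuts nor the anchor. By (5.1), each iteration solves $O(\log(1/\varepsilon))$ linearized problems before the residual falls below $\varepsilon$. For equations these are linear systems. In general, their cost is additional to that in Theorem 4.1.

**THEOREM 5.2.** *Under the assumptions of Theorem* 3.4, *with probability one the whole sequence of iterates, including the Newton iterates, converges to a solution $\bar x$. If $\bar x$ satisfies the assumptions of Lemma* 5.1, *then all steps from some point on are Josephy–Newton steps, and the convergence is Q-superlinear.*

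*Proof.* Suppose first that some Newton Step never ends. By (5.1), $\{u^i\}$ is a Cauchy sequence whose residuals tend to zero, so it converges to a solution $\bar x$. If Lemma 5.1 applies at $\bar x$, the convergence is Q-superlinear.

Suppose now that every Newton Step ends. By Theorem 3.4, $\{x^k\}$ converges to a solution $\bar x$. The Newton iterates of iteration $k$ are within $2\sqrt{\varepsilon_k}$ of $x^k$, so the whole sequence converges to $\bar x$.

It remains to exclude this second case when Lemma 5.1 applies. Let $L_r>0$ be a Lipschitz constant of $r$ near $\bar x$, and put $q:=\min\{1/2,1/(2cL_r)\}$. On a small ball about $\bar x$, we have $\|J(u)-\bar x\|\le q\|u-\bar x\|$. For large $k$, the points $u^i$ stay in this ball, and

$$\|r(u^{i+1})\|\le L_rqc\|r(u^i)\|\le\tfrac12\|r(u^i)\|,\qquad\|u^{i+1}-u^i\|\le2\|u^i-\bar x\|\le2^{1-i}c\,\varepsilon_k.$$

Once $2c\sqrt{\varepsilon_k}\le1$, condition (5.1) holds for all $i$, which is a contradiction. □

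## 6. Concluding remarks

Convergence of the whole sequence for continuous maps, and polynomial complexity for Lipschitz maps, do not require knowing the coordinates in which a problem is monotone. With randomization, both hold for the entire class obtained from solvable monotone mixed complementarity problems by admissible linear transformations. For Lipschitz equations under the angle condition, the deterministic evaluation complexity is of order $n^2\log(1/\varepsilon)$ as $\varepsilon\to0$.

The method is not proposed as a practical one, since for equations it maintains an ellipsoid in dimension $n^2+n$. Three questions remain open. The first is whether polynomial arithmetic cost can be achieved deterministically. The second is whether the evaluations can be confined to a ball of polynomial radius. The third is whether the lower bound of Theorem 4.3, proved under (1.4), persists under the stronger condition (1.3).
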